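\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[prop]{Definition}
\newtheorem{example}[prop]{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Minimal MeDIL Causal Models Recover Random Latent Structure\\
up to the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the simplest latent explanation of a set of pairwise dependencies is the true one.
Let each of $m$ latent variables cause each of $n$ measurement variables with probability $p$, where $n^{\delta-1}\le p\le n^{-\delta}$, and suppose that only the undirected dependency graph is observed.
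We prove that choosing the fewest latents, and then the fewest arrows, returns the true causal graph with probability $\exp(-mnp\,e^{-\mu})+o(1)$, where $\mu=np\,e^{-mp^2}$, and that no estimator does better.
We also find the sharp thresholds for recovering almost all arrows and for uniqueness of the minimum edge clique cover.
Minimality thus identifies up to $(1-o(1))p^{-2}\log(np)$ latents, possibly far more than there are measurements, without pure children or parametric assumptions.
The same number remains recoverable when the independence tests err independently at any constant rate below one half.
\end{abstract}

\section{INTRODUCTION}

Many of the causes that scientists care about, from cognitive traits to cellular processes, can be seen only through their effects.
Inferring them is an underdetermined problem, since many latent structures explain the same observations.
One response is to restrict the structure, most often by giving each latent variable \emph{pure children} that measure nothing else \citep{silva}.
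Another is to appeal to Ockham's razor and report the simplest structure that fits.

The measurement dependence inducing latent (MeDIL) causal models, or MCMs, of \citet{medil} take the second route.
In these models the measurements are never causes, so the children of each latent form a clique of the undirected dependency graph (UDG), and these cliques cover its edges.
A minimal MCM (minMCM) is obtained from an edge clique cover with the fewest latents or with the fewest arrows.
The method is non-parametric and can return more latents than measurements.
Its guarantee, however, is only a lower bound on the size of the true model.
Its authors point out that minimum covers need not be unique, that they have no principle for choosing between the two notions of minimality, and that one wrong independence test can double the answer.
Behind all three concerns is the question of \emph{whether the minimal model is the true one}.

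We answer this question for random causal structures.
Suppose that each of the $mn$ possible arrows from $m$ latents to $n$ measurements is present independently with probability $p$.
Write $k=np$ for the expected number of children of a latent, assume $n^\delta\le k\le n^{1-\delta}$, and put $\mu=ke^{-mp^2}$.
We prove the following.
\begin{enumerate}[(i)]
\item If $\mu\ge(1+\eps)\log m$, then with high probability every model with the fewest latents gets almost all arrows right.
If $\mu\le(1-\eps)\log m$, no estimator does (Theorem~\ref{thm:approx}).
\item Breaking ties by the number of arrows gives exactly the true model with probability $\exp(-mke^{-\mu})+o(1)$.
No estimator does better, even if it knows $m$ and $p$ (Theorem~\ref{thm:exact}).
\item Without tie-breaking, the true model is the unique solution with probability $\exp(-mne^{-\mu})+o(1)$, so uniqueness is lost strictly earlier (Theorem~\ref{thm:exact}).
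\item These transitions all occur at $m=(1+o(1))p^{-2}\log k$.
To this order the threshold is the same if only arrows are minimized (Theorem~\ref{thm:edge}), and also for Bayesian recovery from tests with constant error rates (Theorem~\ref{thm:noise}).
\end{enumerate}
For example, with $k=n^{1/4}$ minimality recovers about $\frac14n^{3/2}\log n$ latents exactly.
At that point every measurement has more than $n^{3/4}$ causes, and only an $n^{-1/4+o(1)}$ fraction of the pairs of measurements are independent.

Section~\ref{sec:model} sets up the model and proves the impossibility results.
Section~\ref{sec:cliques} describes the large cliques of the UDG, and Section~\ref{sec:main} uses this description to determine its minimum covers.
Section~\ref{sec:noise} treats unreliable tests, and Section~\ref{sec:discussion} discusses what remains open.

\subsection{RELATED WORK}

\citet{ncfa} show that a minMCM is identifiable if the data come from one and the UDG has a unique minimum cover, as it does when every latent has a pure child.
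Clique-based methods for factor models are also developed by \citet{kim}.
We do not assume that the true model is minimal or that the cover is unique.
We determine when these things happen.

Our UDG is the random intersection graph of \citet{karonski}.
\citet{behrisch} find optimal covers of sparse graphs of this kind, and \citet{nikoletseas} recover the latent sets for a range of parameters with $m<n$.
The closest earlier work is by \citet{goebel}.
They focus on edge densities bounded away from one, that is, on $mp^2=O(1)$.
There they give a robust polynomial-time algorithm for $k\gg\sqrt{n\log n}$, and they prove identifiability for polynomial $k$, assuming $mp^2<1/2$ when $m>n$.
We reach $mp^2\sim\log k$, prove matching impossibility results, and identify the minimum covers themselves.
We do not give an efficient algorithm.
For cliques of a fixed, known size, recovery thresholds were found by \citet{bgp} and \citet{bgpy}; that regime is disjoint from ours.

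Several of our tools have precedents.
Proposition~\ref{prop:home} sharpens the ``single label clique theorems'' of \citet{nikoletseas} and \citet{goebel}, and is related to Erd\H{o}s--Ko--Rado theorems for random hypergraphs \citep{balogh,hamm}.
Its proof adapts the differentiation argument of \citet{janson}.
Counting descriptions is a known way to bound clique covers of Erd\H{o}s--R\'enyi graphs \citep{guo}; we use a local version to obtain an exact result.
Our invisible arrows are analogous to masked items in group testing \citep{aldridge}, and Section~\ref{sec:noise} uses the ``more capable'' comparison of channels of \citet{korner}.

\section{RANDOM MEDIL CAUSAL MODELS}
\label{sec:model}

We first fix the model, and then find the arrows about which the UDG says nothing.
We speak of \emph{arrows} in the causal graph and of \emph{edges} in the UDG.

\begin{defn}[Structure]
A \emph{structure} is a list $\C=(C_1,\dots,C_m)$ of subsets of $[n]$.
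It represents the causal graph with an arrow from latent $i$ to measurement $v$ whenever $v\in C_i$.
The parent set of $v$ is $S_v=\{i:v\in C_i\}$.
The UDG $D=D(\C)$ joins distinct $u$ and $v$ if $S_u\cap S_v\ne\emptyset$.
The \emph{distance} between two structures is the least number of arrows that must be added or deleted to make them equal, up to relabelling the latents and adding childless ones.
\end{defn}

Under the Markov and faithfulness assumptions of \citet{medil}, $D$ is the graph of pairwise dependencies, whatever the causal mechanisms are.
We allow measurements without latent parents, although near the thresholds there are none.
Recovery and uniqueness are always meant up to relabelling.

\begin{defn}[Minimality]
A \emph{cover} of $D$ is a structure, with any number of latents, whose UDG is $D$.
A cover is \emph{vertex-minimal} if it has the fewest latents and \emph{edge-minimal} if it has the fewest arrows; these are the two kinds of minMCM.
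It is \emph{lexicographically minimal} if it has the fewest arrows among the vertex-minimal covers.
\end{defn}

\begin{defn}[Witness]
A \emph{cell} is a pair $(i,v)\in[m]\times[n]$.
It is an arrow if $v\in C_i$ and a non-arrow otherwise.
A \emph{witness} of $(i,v)$ is a measurement $u\in C_i\setminus\{v\}$ with $S_u\cap S_v\subseteq\{i\}$.
A cell is \emph{invisible} if it has no witness, and \emph{weak} if it has at most $R=\sqrt{\log n}$ witnesses.
\end{defn}

Adding or deleting the arrow $(i,v)$ changes $D$ exactly at the pairs $uv$ for which $u$ is a witness.

\begin{example}
Let $\C=(\{1,2,3\},\{2,4\},\{3,4,5\})$.
Every arrow has a witness, but the non-arrow $(2,3)$ is invisible.
There are two vertex-minimal covers, namely $\C$ and the structure with this arrow added.
Only $\C$ is lexicographically minimal.
\end{example}

\begin{defn}[Random MCM]
Fix $\delta\in(0,1/2]$, and let $p=p(n)$ and $m=m(n)$ satisfy $n^{\delta-1}\le p\le n^{-\delta}$ and $1\le m\le n^2$.
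In the \emph{random MCM}, each cell is an arrow independently with probability $p$.
We write
\[
k=np,\qquad \lambda=mp^2,\qquad q=e^{-\lambda},\qquad \mu=kq,\qquad \ell=\log(1/p).
\]
\end{defn}

From now on $\C$ is a random MCM and $n\to\infty$.
Logarithms are natural, and $\delta\log n\le\ell\le\log n$.
An event holds \emph{whp} if it has probability $1-o(1)$, and \emph{with overwhelming probability} if it has probability $1-n^{-\omega(1)}$.
We use Chernoff bounds and the method of factorial moments in their standard forms \citep{jlr}.

With overwhelming probability,
\begin{equation}\label{eq:children}
\bigl||C_i|-k\bigr|\le k^{2/3}\quad\text{and}\quad |C_i\cap C_j|\le kn^{-\delta/2}\qquad\text{for all }i\text{ and all }j\ne i.
\end{equation}
Call a family of parent sets \emph{regular} if $\bigl|p|S_v|-\lambda\bigr|\le p^{1/3}$ for all $v$ and $|S_u\cap S_v|\le\log^2n$ for all $u\ne v$.
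If $\lambda\le\log n$, the family of all parent sets is regular with overwhelming probability.
Both statements follow from Chernoff bounds.
If $S'$ is obtained from a member of a regular family by removing at most $\log^4n$ elements, then
\begin{equation}\label{eq:q}
(1-p)^{|S'|}=(1+O(p^{1/4}))\,q .
\end{equation}
Any $O(\log n)$ members of a regular family can be made disjoint by removals of this size.

\begin{prop}\label{prop:witness}
Let $\lambda\le\log n$.
Fix a set $A$ of $a$ measurements and condition on their parent sets, assumed regular.
\begin{enumerate}[(a)]
\item Fix a latent $i$, and mark each pair of measurements independently with probability $\rho$.
Independently for each $u\notin A$, the probability that $u$ witnesses some $(i,w)$ with $w\in A$ and $uw$ marked is at least
\[
(1-O(p^{1/4}))\,p\,\frac{a\rho q}{1+a\rho q}.
\]
\item Let $\mu\le10\log n$ and $a=O(1)$, and fix $r=O(1)$ distinct cells in $[m]\times A$.
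With probability $(1+o(1))e^{-r\mu}$, none of them has a witness outside $A$.
The probability that all of them are weak is at most $n^{o(1)}e^{-r\mu}$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{eq:q}, a given $u\notin A$ witnesses a given cell with probability $(1+O(p^{1/4}))pq$.
It witnesses two given cells with probability $(1+O(p^{1/4}))pq^2$ if they have the same latent, and $O(p^2q)$ otherwise.
Part (a) now follows from $\P(N>0)\ge(\E N)^2/\E N^2$, where $N$ counts the suitable $w$.

In (b) we have $q\le10n^{-\delta}\log n$.
So by inclusion--exclusion, $u$ witnesses at least one of the cells with probability $(1+O(n^{-\delta/4}))rpq$.
The number of such $u$ is binomial with mean $r\mu+o(1)$.
It is zero with probability $(1+o(1))e^{-r\mu}$, and at most $rR$ with probability at most $(\log n)^{O(R)}e^{-r\mu}=n^{o(1)}e^{-r\mu}$.
\end{proof}

In particular, given a regular $S_v$, the number of witnesses of $(i,v)$ is binomial with mean $(1+o(1))\mu$.
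If $\mu>10\log n$, a union bound over the at most $n^3$ cells shows that whp no cell is weak.

\begin{prop}\label{prop:poisson}
The probability that no arrow is invisible is $\exp(-mke^{-\mu})+o(1)$.
The probability that no non-arrow is invisible is $\exp(-mne^{-\mu})+o(1)$.
\end{prop}

\begin{proof}
We may pass to subsequences.
If $\mu>10\log n$, all four quantities tend to one.
If $\lambda>\log n$, then $\mu=o(1)$, and a cell of either kind has $(n-1)p(1-p^2)^{m-1}\le2\mu$ witnesses in expectation.
Invisible cells of both kinds then exist whp, and all four quantities tend to zero.

Otherwise Proposition~\ref{prop:witness}(b) applies.
It shows that the $r$th factorial moment of the number of invisible arrows is at most $(1+o(1))(mnp\,e^{-\mu})^r$.
For a matching lower bound, use only tuples of cells $(i_s,v_s)$ with distinct latents and distinct measurements, and require that $v_s\in C_{i_{s'}}$ exactly when $s=s'$.
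Then none of the $v_s$ witnesses any of these cells.
If $mke^{-\mu}$ converges, the number of invisible arrows is therefore asymptotically Poisson.
If $mke^{-\mu}\to\infty$, it is whp positive by Chebyshev's inequality.
Non-arrows are treated in the same way, with $1-p$ in place of $p$ and the requirement that no $v_s$ lies in any $C_{i_{s'}}$.
\end{proof}

An \emph{estimator} maps UDGs to structures with at most $m$ latents, and may depend on $m$ and $p$.
Randomized estimators are mixtures of deterministic ones, so the next bounds cover them too.

\begin{prop}\label{prop:converse}
\begin{enumerate}[(a)]
\item Every estimator returns $\C$ with probability at most $\exp(-mke^{-\mu})+o(1)$.
\item If $\mu\le(1-\eps)\log m$ for a fixed $\eps\in(0,1)$, then the output of every estimator is whp at distance more than $\eps\delta mk/10$ from $\C$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Consider the structures, up to relabelling, that are recovered correctly, satisfy \eqref{eq:children}, and have an invisible arrow.
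They have distinct UDGs.
Delete one invisible arrow from each.
The UDGs do not change, so the resulting structures are distinct.
Each still has $m$ distinct child sets, and hence $m!$ labellings, so its probability has been multiplied by $(1-p)/p$.
The original structures therefore have total probability at most $p/(1-p)=o(1)$.
Now apply Proposition~\ref{prop:poisson}.

(b) The hypothesis forces $\lambda\to\infty$.
Put $q_+=\max(q,1/k)$.
If $\lambda\le\log k$, then $\log m\le2\ell+\log\log n$, and otherwise $kq_+=1$.
In both cases $kq_+\le(2-\eps)\ell$ for large $n$.
Whp $D$ has at most $N=(1+o(1))n^2q_+/2$ non-edges.
This follows from \eqref{eq:q} and a Chernoff bound at each vertex, using only the first $\lfloor p^{-2}\log k\rfloor$ latents if there are more.
Since $n^2\lambda=mk^2$, the number of graphs with at most $N$ non-edges is at most
\[
\left(\frac{en^2}{2N}\right)^N\le e^{(1+o(1))N\lambda}\le e^{(1-\eps/2+o(1))mk\ell}.
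\]
The output on each graph is within distance $\eps\delta mk/10$ of at most $m!\,n^{4\eps\delta mk/10}\le e^{(2\eps/5+o(1))mk\ell}$ structures.
Each structure satisfying \eqref{eq:children} has probability at most $e^{-(1-o(1))mk\ell}$.
The product of these three bounds tends to zero.
\end{proof}

\section{CLIQUES OF THE DEPENDENCY GRAPH}
\label{sec:cliques}

Near the thresholds the UDG is almost complete, and large cliques arise by chance.
We need to show that they are still smaller than the true ones.
The first step bounds the probability that a new measurement is dependent on many given ones.
These events are correlated, but the correlation has little effect unless one latent is a parent of many of them.

\begin{prop}\label{prop:hit}
For every $\xi>0$ there is $\zeta>0$ such that the following holds for large $n$.
Let $\lambda\le\log n$, $t\ge1$, $\theta\in(0,1]$ and $\theta qt\le3\log n$.
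Let $(S_u)_{u\in T}$, with $|T|\le t$, be obtained from a regular family by removing at most $\log n$ latents, and suppose that no latent lies in more than $\zeta t$ of these sets.
Mark each $u\in T$ with probability $\theta$, and let $S$ contain each latent with probability $p$, all independently.
Then
\[
\P(S\text{ meets }S_u\text{ for every marked }u)\le\exp(-\theta q|T|+\xi\log n).
\]
\end{prop}

\begin{proof}
Put $r=\lceil10/\delta\rceil$ and $\zeta=\xi/(8r)$.
Call $u\in T$ \emph{blocked} if $\emptyset\ne S\cap S_w\subseteq S_u$ for some marked $w\ne u$.
Let $\pi$ be the probability that more than $\xi t/4$ elements are blocked.

On that event, choose triples $(u_s,w_s,i_s)$ for $s=1,\dots,r$ as follows.
Take a blocked $u_s$ whose set contains none of $i_1,\dots,i_{s-1}$, an element $w_s$ that blocks it, and a latent $i_s\in S\cap S_{w_s}$.
There are at least $\xi t/8$ choices at each step.
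The $i_s$ are distinct because $i_s\in S_{u_s}$.
The $w_s$ are distinct because $w_s=w_{s'}$ with $s'<s$ would give $i_{s'}\in S_{u_s}$.

There are at most $(t^2\log^2n)^r$ possible sequences of triples, since $i_s\in S_{u_s}\cap S_{w_s}$.
A given sequence occurs only if every $w_s$ is marked, $S$ contains every $i_s$, and $S$ avoids every $S_{w_s}\setminus S_{u_s}$.
By \eqref{eq:q} this has probability at most $2(\theta pq)^r$.
Markov's inequality gives
\[
\pi\le2\bigl(8\theta qtp\log^2n/\xi\bigr)^r\le n^{-4}.
\]

Let $N$ be the number of marked $u$ with $S\cap S_u=\emptyset$, and let $f(x)=\E(1-x)^N$ for $x\in[0,1]$.
We want to bound $f(1)$.
Let $N_u$ be the number of marked $w\ne u$ with $(S\setminus S_u)\cap S_w=\emptyset$.
Then $N_u$ is independent of the event that $u$ is counted by $N$, and equals $N-1$ on that event.
Also, $N_u\le N$ whenever $u$ is not blocked.
Hence
\[
-f'(x)=\sum_{u\in T}\theta(1-p)^{|S_u|}\,\E(1-x)^{N_u}\ge b\,(f(x)-\pi),
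\qquad b=(1-o(1))\,\theta q\max(|T|-\xi t/4,\,0).
\]
So $e^{bx}(f(x)-\pi)$ is nonincreasing, and $f(1)\le\pi+e^{-b}$.
The claim follows because $\pi\le e^{-\theta q|T|}$ and $b\ge\theta q|T|-(3\xi/4+o(1))\log n$.
\end{proof}

For use in Section~\ref{sec:noise}, we allow some independencies to be hidden.
Mark each pair independently with probability $\rho$, and let $D_\rho$ be the graph whose non-edges are the marked non-edges of $D$.
Thus $D_1=D$.

\begin{prop}\label{prop:home}
Let $\lambda\le\log n$, and fix $\eps,\xi\in(0,1)$.
With overwhelming probability, every clique of $D_\rho$ whose size $t$ satisfies $t\ge k/\log^2n$ and $\rho qt\ge(2+\eps)\ell$ has at least $(1-\xi)t$ elements in a single $C_i$.
\end{prop}

\begin{proof}
Take $\zeta$ from Proposition~\ref{prop:hit}, applied with $\eps\xi\delta/4$ in place of $\xi$.
We may assume regularity and \eqref{eq:children}.
Let $B$ be a counterexample of size $t$, put $t_i=|B\cap C_i|$, and let $H=\{i:t_i>\zeta t\}$.
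Two child sets share only $o(t)$ elements, so $|H|\le2/\zeta$.
For the same reason, if $t_0$ elements of $B$ have no parent in $H$, then $\sum_{i\in H}t_i\le t-t_0+o(t)$.
Since every $t_i<(1-\xi)t$, the number of pairs in $B$ with no common parent in $H$ is at least
\begin{equation}\label{eq:pairs}
\binom t2-\frac12\sum_{i\in H}t_i^2\ \ge\ \frac t2\bigl(t_0+\xi(t-t_0)\bigr)-o(t^2).
\end{equation}

We take a union bound over $B$, $H$ and the patterns $(S_v\cap H)_{v\in B}$ with these properties.
There are $\binom nt m^{O(1)}2^{O(t)}\le e^{t\ell+o(t\ell)}$ choices, and each pattern has probability at most $p^{t-t_0}$.

Put $\theta=(2+\eps)\ell/(qt)\le\rho$, and thin the marks so that each pair is marked with probability $\theta$.
Expose the sets $S_v\setminus H$, for $v\in B$, one at a time, together with the marks on pairs joining $v$ to earlier elements.
At each step apply Proposition~\ref{prop:hit}, taking for $T$ the earlier elements that share no parent in $H$ with $v$.
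Its hypotheses hold as long as the sets exposed so far are consistent with the event being bounded.
By \eqref{eq:pairs}, the conditional probability of that event is at most
\[
\exp\Bigl(-(1+\eps/2)\,\ell\,\bigl(t_0+\xi(t-t_0)\bigr)+\eps\xi t\ell/4+o(t\ell)\Bigr)
\le\exp\bigl(-t_0\ell-\eps\xi t\ell/4+o(t\ell)\bigr).
\]
The total for size $t$ is $\exp(-\eps\xi t\ell/4+o(t\ell))$, and the sum over $t\ge k/\log^2n$ is $n^{-\omega(1)}$.
\end{proof}

For $\xi<1/2$ this latent $i$ is unique by \eqref{eq:children}.
We call it the \emph{home} of the clique $B$, and we call the elements of $B\setminus C_i$ \emph{outsiders}.

Suppose now that
\begin{equation}\label{eq:H}
\mu\ge(1+\eps)\log m\qquad\text{for a fixed }\eps\in(0,1).
\end{equation}
Either $\lambda<1$ and $\mu\ge k/e$, or $\lambda\ge1$ and $\log m\ge2\ell$.
In both cases $\mu\ge(2+2\eps)\ell$ and $\lambda\le\log n$.
Put $\eta=\eps/4$, and call a clique of $D$ \emph{large} if it has at least $(1-\eta)k$ elements.
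Since $(1-\eta)(2+2\eps)\ge2+\eps$ and $\xi$ is arbitrary, whp
\begin{equation}\label{eq:large}
\text{every large clique has a home and only }o(k)\text{ outsiders.}
\end{equation}

Exact recovery needs finer control, because a weak non-arrow lets an outsider join a clique almost for free.
That outsider could then cover edges that belong to another latent.
Let $Z_i$ be the set of children of $i$ that can be affected in this way:
\[
Z_i=\bigl\{u\in C_i:\ u\in C_j\cup\{v\}\text{ for some weak cell }(j,v)\text{ with }j\ne i\text{ and }v\in C_i\bigr\}.
\]

\begin{prop}\label{prop:fine}
Suppose $mke^{-\mu}=O(1)$.
Then \eqref{eq:H} holds with $\eps=\delta/3$, and whp the following hold uniformly.
\begin{enumerate}[(a)]
\item Every large clique $B$ with home $i$ satisfies $|B\setminus C_i|\le12/\delta+o(1)\,|C_i\setminus B|$.
\item Every $Z_i$ has size $o(k)$.
\item Every cell $(i,w)$ has $O(1)$ witnesses in $Z_i$.
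\item No weak arrow $(i,w)$ has a witness in $Z_i$.
\end{enumerate}
\end{prop}

\begin{proof}
We have $\mu\ge\log m+\delta\log n-O(1)$ and $m\le n^2$, which gives \eqref{eq:H}.
We also have $\mu\ge(1+\delta/2)\log n$, since either $\mu\ge k/e$ or $mk\ge n/p\ge n^{1+\delta}$.

(a) Put $\bar q=(1+\delta/2)(\log n)/k\le q$, and let $c=c(\delta)>0$ be small.
Fix $i$ and a set $A$ of size $a\le c/\bar q$.
By Proposition~\ref{prop:witness}(a), the number of measurements outside $A$ that witness a cell in $\{i\}\times A$ is binomial with mean at least $(1+\delta/3)a\log n$.
For small $c$, it is less than $ca\log n$ with probability at most $n^{-(1+\delta/4)a}$.
There are at most $n^{a+2}$ pairs $(i,A)$, so whp this never happens with $a\ge12/\delta$.

Now let $B$ have $y\ge12/\delta$ outsiders.
If $w$ is an outsider, the witnesses of $(i,w)$ are not adjacent to $w$, so they lie in $C_i\setminus B$.
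If $y\le c/\bar q$, this gives $|C_i\setminus B|\ge cy\log n$.
Otherwise, any $\lfloor c/\bar q\rfloor$ outsiders give $|C_i\setminus B|=\Omega(k)$, while $y=o(k)$ by \eqref{eq:large}.

(b) For the remaining parts we may assume $\mu\le10\log n$, as otherwise whp no cell is weak.
Fix $i$ and a constant $r$.
We bound the expected number of tuples of distinct $u_1,\dots,u_r\in Z_i$.
For each $s$, choose a weak cell $(j_s,v_s)$ that puts $u_s$ in $Z_i$.
Suppose that $b$ of these cells are distinct and that $v_s=u_s$ for exactly $r_1$ indices.
Then at most $r+b-r_1$ distinct measurements are involved.
Each has $n$ possible values and lies in $C_i$ with probability $p$.
There are at most $m^b$ choices for the latents $j_s$, and each of the other $r-r_1$ indices requires an arrow $(j_s,u_s)$.
Given regular parent sets for these measurements, the $b$ cells are all weak with probability at most $n^{o(1)}(mk)^{-b}$, by Proposition~\ref{prop:witness}(b).
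There are $O(1)$ patterns of coincidences, each contributing at most
\[
n^{o(1)}\,k^{r+b-r_1}\,m^b\,p^{r-r_1}\,(mk)^{-b}\le k^rn^{-\delta r+o(1)}.
\]
Take $r=\lceil8/\delta\rceil$.
Markov's inequality gives $\P(|Z_i|\ge2kn^{-\delta/2})\le n^{-4+o(1)}$, which proves (b).

(c) Fix $w$ as well, and require every $u_s$ to witness $(i,w)$.
Exposing $S_w$ first shows that this multiplies the bound by at most $(2q)^r$.
(If $w$ is one of the $v_s$, its factor $k$ is replaced by $1$, which only helps.)
The bound becomes $\mu^rn^{-\delta r+o(1)}=n^{-\delta r+o(1)}$.
With $r=\lceil8/\delta\rceil$, a union bound over the cells proves (c).

(d) Take $r=1$ in the last calculation, and require also that $(i,w)$ be a weak arrow.
This cell differs from $(j_1,v_1)$, so we gain a further factor $p\,n^{o(1)}/(mk)$.
Summing over all $mn$ cells gives $n^{-\delta+o(1)}$.
\end{proof}

\section{MINIMAL MEDIL CAUSAL MODELS AS OPTIMAL ESTIMATORS}
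\label{sec:main}

Knowing the large cliques does not yet determine the minimum covers.
The true cover is wasteful, since near the thresholds it covers a typical edge about $\log k$ times.
A careful arrangement of smaller cliques might conceivably do better.
Our main idea is that any such arrangement would give an impossibly short description of the true arrows that it replaces.

Assume \eqref{eq:H}.
Let $\mathcal F_z$ be a set of structures, and suppose that from each $\C\in\mathcal F_z$ we delete exactly $z$ arrows to get a structure $\K=(K_1,\dots,K_m)$.
Then $\P(\C)=(p/(1-p))^z\,\P(\K)$.
Summing over $\K$ shows that, for large $n$,
\begin{equation}\label{eq:count}
\text{if each }\K\text{ comes from at most }e^{(1-\eta/2)z\ell}\text{ members of }\mathcal F_z,\text{ then }\P(\mathcal F_z)\le e^{-\eta z\ell/4}.
\end{equation}

We apply this twice, with the following common setup.
Let $\C$ satisfy \eqref{eq:children} and \eqref{eq:large}, and let $\B$ be a cover of $D$ by at most $m$ cliques.
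For each latent $i$ that is the home of a large clique of $\B$, choose one such clique $B_i$ and call it \emph{primary}.
Call the remaining latents \emph{lost} and the remaining cliques \emph{spare}.
There are at most as many spare cliques as lost latents.

In both applications, $K_i\supseteq B_i\cap C_i$ if $i$ is not lost, and $|K_i|=o(k)$ if it is.
So there are at most $(1+o(1))z/k$ spare cliques.
A large spare clique with home $i$ has at most $(\eta+o(1))k$ elements outside $K_i$.
Hence every spare clique, large or not, consists of a subset of some $K_i$ and at most $(1-\eta)k$ further elements.
Given $\K$, the number of possibilities for the spare cliques is therefore at most
\begin{equation}\label{eq:spare}
\left(m\,2^{2k}\Bigl(\frac{en}{(1-\eta)k}\Bigr)^{(1-\eta)k}\right)^{(1+o(1))z/k}=e^{(1-\eta+o(1))z\ell}.
\end{equation}

\begin{thm}\label{thm:approx}
Fix $\eps\in(0,1)$.
If $\mu\ge(1+\eps)\log m$, then whp every vertex-minimal cover has $(1-o(1))m$ latents and is at distance $o(mk)$ from $\C$.
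If $\mu\le(1-\eps)\log m$, then the output of every estimator is whp at distance $\Omega(mk)$ from $\C$.
\end{thm}

\begin{proof}
The second statement is Proposition~\ref{prop:converse}(b).
For the first, call a structure \emph{good} if it satisfies \eqref{eq:children} and \eqref{eq:large}, with a fixed sequence in place of $o(k)$.
Given a good $\C$ and a cover $\B$ by at most $m$ cliques, put $K_i=\emptyset$ if $i$ is lost and $K_i=B_i\cap C_i$ otherwise.
Fix $\gamma>0$.
For $z\ge\gamma mk$, let $\mathcal F_z$ be the set of good structures for which some such choice deletes exactly $z$ arrows.

Given $\K$, the primary cliques are determined by their $o(mk)$ outsiders, for which there are $e^{o(z\ell)}$ possibilities.
The spare cliques are counted by \eqref{eq:spare}.
Together these determine $D$.
Given $D$, fix one good structure with this UDG.
By \eqref{eq:children} and \eqref{eq:large}, each $C_i$ differs in $o(k)$ elements from a child set of that structure.
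This leaves $e^{o(z\ell)}$ possibilities for $\C$.

So \eqref{eq:count} applies, and summing over $z$ shows that whp every such cover has $z<\gamma mk$.
Its distance from $\C$ is then at most $z+o(mk)$ plus the total size of the spare cliques, which is at most $(1+o(1))z$.
It has at least $m-(1+o(1))z/k$ primary cliques.
Since $\gamma$ was arbitrary, the result follows.
\end{proof}

The second application removes the error term entirely.
To do so, we must charge every part of the description to the deleted arrows, however few they are.

\begin{prop}\label{prop:rigid}
Suppose $mke^{-\mu}=O(1)$.
Then whp every cover of $D$ by at most $m$ cliques has exactly $m$ cliques and, after relabelling, contains every arrow of $\C$ that has a witness.
\end{prop}

\begin{proof}
Now call a structure \emph{good} if it also satisfies Proposition~\ref{prop:fine}(a)--(d), with fixed choices of the $O(1)$ and $o(1)$ terms.
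Let $\C$ be good, and let $\B$ be a cover by at most $m$ cliques.

Consider a large clique of $\B$ with home $i$ and set of outsiders $Y$.
Let $X\subseteq C_i$ be the set of witnesses of the cells in $\{i\}\times Y$.
Enlarge the clique to $(C_i\setminus X)\cup Y$, which is still a clique of $D$.
Call it \emph{light} if $|X|\le R$ and \emph{heavy} otherwise.
If it is light, then $(i,v)$ is weak for every $v\in Y$.
The definition of the sets $Z_i$ now gives the following fact.
\begin{quote}
$(*)$\quad If $u,v\in C_i$ both lie in a light clique with home $j\ne i$, but do not both lie in $C_j$, then $u,v\in Z_i$.
\end{quote}
Choose the primary cliques to be light whenever possible, and call a latent \emph{settled} if it has a light primary clique.
We first show that whp no cover leaves a latent unsettled.

\emph{Step 1: the deleted arrows.}
Suppose that some latent is unsettled.
Put
\[
K_i=\begin{cases}
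C_i&\text{if $i$ is settled,}\\
(B_i\cap C_i)\cup Z_i&\text{if $B_i$ is heavy,}\\
Z_i&\text{if $i$ is lost.}
\end{cases}
\]
Let $z_i=|C_i\setminus K_i|$ and $z=\sum_iz_i$.
If $i$ is lost, then $z_i=(1-o(1))k$ by (b).
If $B_i=(C_i\setminus X)\cup Y$ is heavy, then $|Y|=o(|X|)$ by (a), and $|X\cap Z_i|=O(|Y|)$ by (c).
So $z_i=(1-o(1))|X|$, and $B_i$ differs from $K_i$ in $o(z_i)$ elements.
Every unsettled latent therefore has $z_i\ge R/2$.
Hence $z\ge R/2$, and there are at most $2z/R=o(z)$ unsettled latents.

\emph{Step 2: recovering the UDG.}
The sets $K_i$, the heavy primary cliques and the spare cliques are all cliques of $D$.
We claim that they cover its edges.
An edge $uv$ that they miss must lie in a light primary clique, say with home $j$, and not within $K_j=C_j$.
Let $i$ be a common parent of $u$ and $v$.
Then $i\ne j$, and $(*)$ gives $u,v\in Z_i\subseteq K_i$, a contradiction.

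\emph{Step 3: recovering the structure.}
Given $D$, fix one good structure $\C'$ with this UDG.
Each $C_i$ is a large clique, so it has a home $j$ in $\C'$.
Then $|C_i\cap C'_j|=(1-o(1))k$, so $C'_j$ has home $i$ in $\C$.
Applying (a) in both structures gives
\[
|C_i\setminus C'_j|\le12/\delta+o(1)|C'_j\setminus C_i|,
\qquad
|C'_j\setminus C_i|\le12/\delta+o(1)|C_i\setminus C'_j|.
\]
Both differences are thus $O(1)$.
So, given $D$, there are only $n^{O(1)}$ possibilities for any one $C_i$.

\emph{Step 4: counting.}
Fix $\K$ and $z$.
By Step 1, the unsettled latents and the heavy primary cliques can be specified in $n^{o(z)}$ ways.
The spare cliques are counted by \eqref{eq:spare}.
By Step 2, these data determine $D$.
By Step 3, there are then $n^{o(z)}$ possibilities for the child sets of the unsettled latents, and the other child sets are given by $\K$.
The total is $e^{(1-\eta+o(1))z\ell}$.
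By \eqref{eq:count}, the good structures having a cover with an unsettled latent have probability at most $\sum_{z\ge R/2}e^{-\eta z\ell/4}=o(1)$.

\emph{Step 5: the arrows.}
We may now assume that every latent is settled.
Then $\B$ has exactly $m$ cliques, one with each home, and all are light after enlargement.
Let $(i,w)$ be an arrow with a witness.
It has a witness $u\notin Z_i$, by (d) if it is weak and by (c) otherwise.
The only common parent of $u$ and $w$ is $i$, so by $(*)$ no clique with another home covers the edge $uw$.
Hence the clique with home $i$ contained $w$ even before it was enlarged.
\end{proof}

This gives our main result.

\begin{thm}\label{thm:exact}
Let $\C$ be a random MCM, and let $\mu=np\,e^{-mp^2}$.
\begin{enumerate}[(a)]
\item The probability that $\C$ is the unique lexicographically minimal cover of its UDG is
\[
\exp(-mnp\,e^{-\mu})+o(1).
\]
No estimator recovers $\C$ with a probability that exceeds this by more than $o(1)$.
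\item The probability that $\C$ is the unique vertex-minimal cover of its UDG is
\[
\exp(-mn\,e^{-\mu})+o(1).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Passing to subsequences, we may assume that each of $mke^{-\mu}$ and $mne^{-\mu}$ is bounded or tends to infinity.

(a) If an arrow is invisible, deleting it shows that $\C$ is not lexicographically minimal.
By Proposition~\ref{prop:poisson}, this settles the case $mke^{-\mu}\to\infty$.
Otherwise Proposition~\ref{prop:rigid} applies.
If its conclusion holds and no arrow is invisible, then $\C$ is vertex-minimal and is contained in every vertex-minimal cover.
So, up to probability $o(1)$, success is the event that no arrow is invisible.
Propositions~\ref{prop:poisson} and~\ref{prop:converse}(a) complete the proof.

(b) If a non-arrow is invisible, adding it gives a second cover with $m$ latents.
This settles the case $mne^{-\mu}\to\infty$.
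Otherwise $mke^{-\mu}\to0$, so whp $\C$ is vertex-minimal and is contained in every vertex-minimal cover.
If such a cover has an extra arrow $(i,v)$, then $v$ is adjacent to all of $C_i$, so $(i,v)$ is invisible.
Up to probability $o(1)$, uniqueness is therefore the event that no non-arrow is invisible.
\end{proof}

To compare the three transitions, write $k=n^\kappa$ with $\kappa$ fixed.
They occur at
\[
mp^2=\log k-\log\log n-\log c+o(1),
\]
where $c=3-2\kappa$ for uniqueness of the vertex-minimal cover, $c=2-\kappa$ for exact recovery, and $c=2-2\kappa$ for recovery of almost all arrows.

It remains to consider edge-minimality on its own.
The number of cliques is then unrestricted, so \eqref{eq:spare} is unavailable.
A weighting argument reaches $mp^2=\log k-12\log\log n$.

\begin{thm}\label{thm:edge}
If $\mu\ge\log^{12}n$, then whp $\C$ is the unique edge-minimal cover of its UDG.
\end{thm}

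\begin{proof}
Put $L=\log n$ and $a_0=\lceil L^3/q\rceil$.
Call a pair of measurements \emph{private} if it has exactly one common parent.
Whp the following hold.
\begin{enumerate}[(1)]
\item Every cell has between $\mu/2$ and $2\mu$ witnesses.
\item Every $w\notin C_i$ forms at most $\mu L^2$ private pairs with elements of $C_i$.
\item Every set of $t\le k/L^2$ measurements contains at most $t\mu/8$ private pairs.
\item For every $i$ and every set $A$ of size $a\le a_0$, at least $a\mu/L^4$ measurements outside $A$ witness a cell in $\{i\}\times A$.
If $a=a_0$, all but at most $4k/L^3$ elements of $C_i$ do.
\end{enumerate}
Fact (1) is a Chernoff bound.
By \eqref{eq:q}, a new measurement forms private pairs with each of $r\le\lceil L\rceil$ given measurements, whose parent sets are regular, with probability at most $(2Lq)^r$.
To see this, make their parent sets disjoint and ask that the new parent set meet each at most once.
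Taking $r=1$ and applying a Chernoff bound gives (2).

If (3) fails, the graph of private pairs has a subgraph on at most $k/L^2$ vertices with minimum degree at least $\mu/8$.
A maximum cut splits it into $T$ and $T'$, with $|T'|\ge|T|$, so that each element of $T'$ has at least $\mu/16$ neighbours in $T$.
Given regular parent sets on $T$, these $|T'|$ events are independent.
By Markov's inequality for the $\lceil L\rceil$th factorial moment, each has probability at most $(64/L)^{\lceil L\rceil}=n^{-\omega(1)}$.
A union bound over $T$ and $T'$ gives (3).

For (4), Proposition~\ref{prop:witness}(a) gives a binomial count with mean at least $a\mu/(2L^3)$, and at least $k(1-2/L^3)$ when $a=a_0$.
It falls below $1-L^{-3}$ times its mean with probability at most $e^{-aL^3/4}$.
A union bound and \eqref{eq:children} give (4).

Let each arrow $(i,v)$ of $\C$ spread one unit of weight evenly over the pairs $uv$ for which $u$ is a witness.
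Only private pairs receive weight, and each receives at most $4/\mu$.
Write $W(B)$ for the total weight of the pairs within $B$.
Then $W(C_i)=|C_i|$.
We claim that $W(B)<|B|$ for every other nonempty clique $B$.

For $|B|\le k/L^2$ this follows from (3).
Otherwise, Proposition~\ref{prop:home} gives a latent $i$ with $|B\cap C_i|\ge k/(2L^2)$.
Put $X=C_i\setminus B$ and $Y=B\setminus C_i$.
By (4), $|Y|<a_0\le k/L^2$ and $|X|\ge|Y|\mu/L^4\ge|Y|L^8$.
In particular $X\ne\emptyset$, since $B\ne C_i$.
At least $|X|\mu/(16L^5)$ private pairs join $X$ to $B\cap C_i$.
Indeed, if $|X|\le a_0$, we apply (4) to $X$.
Otherwise we apply it to $\lfloor|X|/a_0\rfloor$ disjoint subsets of $X$ of size $a_0$, each of which contributes at least $k/(4L^2)$ pairs.
Each of these pairs takes weight at least $1/(2\mu)$ from an arrow $(i,v)$ with $v\in B$.
Using (2) and (3) for the pairs that meet $Y$, we obtain
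\[
W(B)\le|B\cap C_i|-\frac{|X|}{32L^5}+5L^2|Y|<|B|.
\]

Every cover $\B$ therefore satisfies $\sum_{B\in\B}|B|\ge\sum_{B\in\B}W(B)\ge\sum_i|C_i|$.
Equality forces every clique of $\B$ to be one of the $C_i$.
Each $C_i$ contains a private pair, so it must then occur exactly once.
\end{proof}

\section{APPLICATION TO UNRELIABLE TESTS}
\label{sec:noise}

In practice the UDG is estimated by independence tests.
Suppose that each independent pair is reported as dependent with probability $\alpha$, and each dependent pair is reported as independent with probability $\beta$.
Assume that these errors are independent given $\C$, and put $\sigma=(1-\alpha-\beta)^2$.

When $\beta$ is a positive constant and $m$ is near the threshold, almost every reported independence is false.
Nevertheless, little is lost if we score whole structures by their posterior probability.

\begin{thm}\label{thm:noise}
If $\sigma\mu\ge\log^3n$, then whp the most probable unlabelled structure, given the test results, is $\C$.
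In particular, for constant $\alpha,\beta<1/2$, the threshold for exact recovery is still $m=(1+o(1))p^{-2}\log k$.
\end{thm}

\begin{proof}
Put $\rho=\sigma/(10\log n)$, so that $\rho\mu\ge(\log^2n)/10$.
Consider a second experiment, in which each pair is marked with probability $\rho$ and the true status of the marked pairs is revealed.
We show that this experiment determines $\C$, and then that the unreliable tests are almost as informative.

The second experiment reveals $D_\rho$.
By Proposition~\ref{prop:home} with $\xi=1/20$, every clique $B$ of $D_\rho$ with $|B|\ge0.9k$ has a home $i$ and $y\le k/18$ outsiders.
By Proposition~\ref{prop:witness}(a), a Chernoff bound and a union bound, any $a\le\lceil1/(\rho q)\rceil$ measurements outside $C_i$ together have at least $a\rho\mu/4$ non-neighbours in $C_i$ in the graph $D_\rho$.
Both statements hold with overwhelming probability.
If $y\ge1$, they give $|C_i\setminus B|\ge\min(y\rho\mu,k)/4>y$.
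So $C_i$ is the unique largest clique with home $i$.
By \eqref{eq:children}, two cliques of size at least $0.9k$ have the same home exactly when they share more than $k/2$ elements.
Hence $\C$ can be read off from $D_\rho$ with overwhelming probability.

Let $U$ be the structure up to relabelling.
For each pair $e$, let $X_e$ be its true status, $T_e$ its test result, and $V_e$ its outcome in the second experiment.
Since $U$ takes at most $2^{n^3}$ values, Fano's inequality gives $H(U\mid V)=o(1)$.

Suppose that $X_e$ is Bernoulli with parameter $x$, and let $h$ denote binary entropy.
Then $I(X_e;V_e)=\rho h(x)$, while $I(X_e;T_e)\ge2\sigma x(1-x)$ by Pinsker's inequality.
We also have $h(x)\le10x(1-x)\log n+n^{-3}$, as is seen by treating $\min(x,1-x)<n^{-4}$ separately.
Hence $I(X_e;V_e)\le I(X_e;T_e)+n^{-3}$ for every $x$.

Now replace the observations $V_e$ by $T_e$, one pair at a time.
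If $O$ denotes the current observations of all other pairs, then
\[
H(U\mid O,T_e)-H(U\mid O,V_e)=I(X_e;V_e\mid O)-I(X_e;T_e\mid O)\le n^{-3}.
\]
The equality holds because $X_e$ is a function of $U$, and both observations of $e$ depend on $(U,O)$ only through $X_e$.
Summing over the pairs gives $H(U\mid T)\le H(U\mid V)+1/n=o(1)$.
Any distribution with largest probability $P$ has entropy at least $-\log P\ge1-P$.
So the posterior mode is wrong with probability at most $H(U\mid T)=o(1)$.

Finally, the test results are a randomized function of $D$, so Proposition~\ref{prop:converse} supplies the matching impossibility result.
\end{proof}

\section{DISCUSSION}
\label{sec:discussion}

We close by considering how these results bear on the use of minMCMs, and then where they stop.

\subsection{INTERPRETING MINIMAL MODELS}

For random structures, parsimony is as reliable as any method based on the UDG can be.
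It fails essentially only when some true arrow could be deleted without changing a single pairwise dependence.
Until that point, the lower bound of \citet{medil} on the number of latents is whp an equality.

The results also give a rule for combining the two notions of minimality: count latents first, and then arrows.
This rule needs no knowledge of $m$ or $p$.
It keeps succeeding in a range where the minimum cover is no longer unique, so non-uniqueness by itself does not mean that the true structure is out of reach.

\subsection{LIMITATIONS AND OPEN PROBLEMS}

Theorems~\ref{thm:edge} and~\ref{thm:noise} locate their thresholds only to within an additive $O(\log\log n)$ in $mp^2$.
We do not know whether edge-minimality alone achieves the optimal probability in Theorem~\ref{thm:exact}(a).
Our model gives every latent the same expected number of children, between $n^\delta$ and $n^{1-\delta}$, and it would be useful to allow latents of very different sizes.
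Theorem~\ref{thm:noise} assumes known parameters and independent errors, whereas tests computed from one data set are generally dependent.

Our results are statistical.
Finding a minimum cover is NP-hard in general, and \citet{goebel} give evidence, in their noisy model, that recovery is computationally hard for $k\ll\sqrt n$.
How close a polynomial-time algorithm can come to $p^{-2}\log k$ latents when $k\gg\sqrt n$ remains open.

\end{document}
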